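\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\RR{\mathbb{R}}
\newcommand\II{\mathrm{II}}
\newcommand\E{\mathrm{E}}
\newcommand\hf{h_{\mathrm{fit}}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Sphere Theorem for Spherelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Spherelets estimate the geodesic distance between neighboring data points by an arc on a local sphere, in place of the chord used by Isomap. On a curve this gains an order of accuracy. We ask on which closed manifolds of dimension at least two it gains anything, and find that topology limits the gain. We compute the leading bias of both graph estimators in every codimension. Even with the best choice of spheres, the bias can be reduced by a uniform factor only if the manifold is positively curved wherever its second fundamental form is nonzero. If the bias can be brought below $5/8$ of that of Isomap, the manifold is diffeomorphic to a sphere. The constant is sharp, and the only other manifolds that attain it are the Veronese embeddings of the four projective planes. Behind this is a sphere theorem for submanifolds whose hypothesis is pointwise and scale invariant. For spheres fitted by least squares, under a nondegeneracy condition, the average bias is at least that of Isomap on every closed surface that is not a topological sphere, and at least four times as large if the surface lies in $\RR^3$.

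\section{Introduction}

Clustering, kernel smoothing and dimension reduction all start from distances between data points. When the data lie on an unknown manifold, the natural choice is the geodesic distance. Isomap \citep{isomap} estimates it by joining neighbors with chords and taking shortest paths in the resulting graph; error bounds go back to \citet{bernstein}. Minimax rates are attained by methods that first reconstruct the manifold \citep{chau,aamari}, but graph methods remain attractive for their simplicity. Their weakness is that chords cut corners, so that long distances are underestimated.

\citet{lidunson} proposed to keep the graph and change the edge lengths. They fit a sphere through each data point, project the neighbors onto it, and measure arcs on the sphere. At geodesic distance $s$, this lowers the error from $O(s^3)$ to $O(s^4)$ on a plane curve. On a hypersurface the coefficient of $s^3$ is proportional to $(\kappa-\kappa_0)(\kappa-2\kappa_0)$, where $\kappa$ is the normal curvature in the direction of travel and $\kappa_0$ is the curvature of the sphere. In general codimension they prove that the error is $O(s^3)$. Beyond curves, then, arcs and chords usually have errors of the same order, and one sphere must serve all directions at a point. This raises a question that does not seem to have been asked: on which manifolds do spherelets beat chords, and by how much?

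We answer it through the smallest factor $\eta(M)$ such that, for some choice of spheres, the leading bias of the spherical estimator is at most $\eta(M)$ times that of Isomap for every pair of points. We show that $\eta(M)<1$ forces positive sectional curvature wherever the second fundamental form is nonzero. Our main result is that $\eta(M)\geq 5/8$ unless $M$ is diffeomorphic to a sphere, with equality exactly for the Veronese embeddings of the real, complex, quaternionic and octonionic projective planes. We also identify the spheres that the least squares fit selects, and compare them with Isomap on closed surfaces of every topological type. In the positive direction, on sufficiently round convex hypersurfaces a suitable choice of spheres removes the bias altogether, even when the neighborhoods do not shrink.

The closest earlier work is in differential geometry. Submanifolds of the unit sphere whose geodesics have Euclidean curvature at most $2/\sqrt3$ were studied by \citet{gauchman}, \citet{leung}, \citet{xufangxiang} and \citet{xuzhao}. \citet{petruninV} showed that a closed submanifold of the unit ball with this bound is homeomorphic to a sphere or is a Veronese plane. \citet{chodoshli} obtained a diffeomorphism under the strict bound, and a conformal metric of positive curvature when the curvatures of geodesics are below $\sqrt{3/2}$; see \citet{chowwan} for a sharp result in dimension three. These hypotheses compare curvature with the radius of one enclosing sphere. A bound on $\eta(M)$ is instead a condition at each point separately, with a scale that may vary freely over $M$, so these theorems do not apply. Our theorem contains the case of closed embedded submanifolds of the unit sphere, and gives a diffeomorphism under the weak inequality. The proof uses the averaged second variation of \citet{lawsonsimons} and, as in \citet{xuzhao} and \citet{chodoshli}, the work of \citet{bs08,bs09}. The borderline case is handled by a maximum principle for loops with two marked points.

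\section{Methodology}

Throughout, $M\subset\RR^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\geq2$, with geodesic distance $d_M$ and second fundamental form $\II$. For $v$ in the unit tangent bundle $UM$, let
$$A(v)=\II(v,v)$$
be the acceleration of the geodesic with velocity $v$. We write $\E$ for the average over unit vectors $v\in U_xM$ at a point, so that $m=\E A$ is the mean curvature vector. The curvature tensor is given by the Gauss equation
$$R(X,Y,Z,W)=\langle\II(X,Z),\II(Y,W)\rangle-\langle\II(X,W),\II(Y,Z)\rangle,$$
and $K(u,v)=R(u,v,u,v)$ is the sectional curvature of an orthonormal pair. Orthogonal projection onto a subspace $T$ is denoted by $P_T$. Proofs are in the Appendix.

\subsection{Local Estimation}

A spherelet at $x$ is a $d$-dimensional sphere through $x$. We describe it by its tangent space $T$ at $x$ and its curvature vector $h\perp T$, so that the center is $x+h/\|h\|^2$ and the radius is $1/\|h\|$. The spherical distance of \citet{lidunson} is the length of the arc from $x$ to the point of the sphere nearest to $y$. If $z=y-x$ and $\langle z,h\rangle<1$, it equals
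\begin{equation}\label{eq:dS}
d_S(x,y)=\frac1{\|h\|}\arctan\frac{\|h\|\,\|P_Tz\|}{1-\langle z,h\rangle}.
\end{equation}
We allow $h=0$, in which case $d_S(x,y)=\|P_Tz\|$. The chord length is $d_E(x,y)=\|z\|$.

\subsection{Global Estimation}

Let $G$ be a graph on $X=\{x_1,\dots,x_n\}\subset M$, with a spherelet $(T_i,h_i)$ at each $x_i$. The Isomap distance $d_{EG}$ is the shortest path distance with edge lengths $d_E$. The graph spherical distance $d_{SG}$ uses the lengths $\{d_S(x_i,x_j)+d_S(x_j,x_i)\}/2$. Both are extended to $M$ by moving each argument to a nearest data point. We consider a sequence of such graphs, with a scale $\epsilon\to0$, under three conditions in which all $o(\cdot)$ terms are uniform.
\begin{enumerate}
\item[(A1)] $X$ is a $\delta$-net of $M$ with $\delta=o(\epsilon^2)$.
\item[(A2)] For a continuous function $w>0$, the graph contains every edge with $d_M(x_i,x_j)\leq\{1-o(1)\}\epsilon w(x_i)$, and only edges with $d_M(x_i,x_j)\leq\{1+o(1)\}\epsilon w(x_i)$.
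\item[(A3)] For a continuous normal vector field $h$, we have $h_i=h(x_i)+o(1)$ and $\|P_{T_i}-P_{T_{x_i}M}\|=o(\epsilon)$.
\end{enumerate}
Condition (A1) makes the zigzag of graph paths negligible, so that the error is decided by the local estimator.

\subsection{Osculating Sphere}

The centered $k$-osculating sphere of \citet{lidunson} is fitted to the $k$ nearest neighbors $x_j$ of $x_i$. Let $V$ be the span of the first $d+1$ eigenvectors of $\sum_j(x_j-x_i)(x_j-x_i)^\top$, and let $y_j$ be the projection of $x_j$ onto $x_i+V$. The sphere lies in $x_i+V$, passes through $x_i$, and its center $c$ minimizes $\sum_j(\|y_j-c\|^2-\|x_i-c\|^2)^2$.

\begin{definition}
We call $M$ nondegenerate if, at every point, the largest eigenvalue $\Lambda$ of $\E(AA^\top)$ is simple and its unit eigenvector $\nu$ satisfies $\langle m,\nu\rangle\neq0$. We then set $\hf=\Lambda\nu/\langle m,\nu\rangle$.
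\end{definition}

A hypersurface is nondegenerate exactly when its mean curvature never vanishes.

\begin{proposition}\label{prop:fit}
Let $M$ be nondegenerate and let the $x_i$ be independent with a continuous density $f>0$. Let $k/n\to0$ and $k/\sqrt{n\log n}\to\infty$. Almost surely, the $k$-nearest neighbor graph with centered $k$-osculating spheres satisfies (A1)--(A3) with $h=\hf$, $w=f^{-1/d}$ and $\epsilon=\{k/(n\omega_d)\}^{1/d}$, where $\omega_d$ is the volume of the unit ball in $\RR^d$.
\end{proposition}

\section{Error Analysis}

\subsection{Local Error}

The error of the spherical distance is described by
\begin{equation}\label{eq:Q}
Q_h(v)=4\langle A(v)-h,\,A(v)-2h\rangle=8\left\|h-\tfrac34A(v)\right\|^2-\tfrac12\|A(v)\|^2.
\end{equation}

\begin{theorem}\label{thm:local}
Let $(T,h)$ be a spherelet at $x$, let $\alpha=\|P_T-P_{T_xM}\|$, and let $y=\exp_x(sv)$ with $v\in U_xM$. For small $s$ and $\alpha$, uniformly in $v$ and in bounded $h$,
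$$d_E(x,y)=s-\frac{\|A(v)\|^2}{24}s^3+O(s^4),$$
$$d_S(x,y)=s-\frac{Q_h(v)}{24}s^3+O(s^4+\alpha s^2+\alpha^2s).$$
\end{theorem}

The first expansion is classical. For a hypersurface and $\alpha=0$, the second is Theorem 3 of \citet{lidunson}, with the factor $-1/6$ that appears in their proof. In higher codimension their two roots $\kappa_0$ and $2\kappa_0$ become a whole sphere of roots: the cubic term vanishes when $A(v)$ lies on the sphere with diameter $[h,2h]$.

\subsection{Global Error}

Write $Q_h^+=\max(Q_h,0)$.

\begin{theorem}\label{thm:global}
Under (A1)--(A3), for all distinct $x,y\in M$,
\begin{align*}
\frac{d_M(x,y)-d_{EG}(x,y)}{\epsilon^2}&\to B_E(x,y)=\frac1{24}\max_\gamma\int w(\gamma)^2\,\|A(\gamma')\|^2\,\mathrm dt,\\
\frac{d_M(x,y)-d_{SG}(x,y)}{\epsilon^2}&\to B_h(x,y)=\frac1{24}\max_\gamma\int w(\gamma)^2\,Q_h^+(\gamma')\,\mathrm dt,
\end{align*}
where $\gamma$ ranges over the unit speed minimizing geodesics from $x$ to $y$.
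\end{theorem}

Only the positive part appears because a shortest path takes long edges where they are too cheap and short edges where they are too expensive. Local errors of opposite sign therefore do not cancel. Overestimation is harmless, and the next result exploits this.

\begin{corollary}\label{cor:fixed}
Let $h$ be a continuous normal field with $Q_h<0$ on $UM$. There are $c,C>0$ with the following property. Suppose that $X$ is a $\delta$-net with $3\sqrt\delta\leq c$, and that $G$ contains all edges of geodesic length at most $3\sqrt\delta$ and none longer than $c$. If $\|h_i-h(x_i)\|\leq c$ and $\|P_{T_i}-P_{T_{x_i}M}\|\leq\alpha\leq c$ for all $i$, then $|d_{SG}-d_M|\leq C(\delta+\alpha^2)$ on $X\times X$.
\end{corollary}

\subsection{Optimal Spheres}

We now give the spherical estimator the best possible spheres, chosen with full knowledge of $M$.

\begin{definition}
The bias ratio $\eta(M)$ is the infimum of the numbers $\eta\geq0$ for which some continuous normal field $h$ satisfies $B_h(x,y)\leq\eta B_E(x,y)$ for all $x\neq y$.
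\end{definition}

Taking short geodesics in Theorem \ref{thm:global} shows that this inequality is equivalent to
\begin{equation}\label{eq:ratio}
Q_h(v)\leq\eta\,\|A(v)\|^2\qquad\text{for all } v\in U_xM
\end{equation}
at every $x$. Thus $\eta(M)$ does not depend on $w$, and it is invariant under similarities. Tangent planes show that $\eta(M)\leq4$. Since \eqref{eq:Q} and \eqref{eq:ratio} bound $h$, at each point some normal vector satisfies \eqref{eq:ratio} with $\eta=\eta(M)$.

To compare typical pairs as well as the worst ones, fix $t>0$ below the injectivity radius. Let $\bar B_h$ and $\bar B_E$ be the averages over $UM$ of the two biases at the pair $(x,\exp_x tv)$.

\begin{theorem}\label{thm:positive}
\begin{enumerate}
\item[(1)] If \eqref{eq:ratio} holds at $x$ with $\eta<1$, then either $\II=0$ at $x$ or all sectional curvatures at $x$ are positive.
\item[(2)] If $w$ is constant and the total scalar curvature of $M$ is nonpositive, then $\bar B_h\geq(5/2-3/d)\,\bar B_E$ for every continuous normal field $h$.
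\end{enumerate}
\end{theorem}

The constant $1$ in the first part is sharp in every dimension, as shown in Section \ref{sec:torus}. A larger gain determines the manifold. With $\xi=16h/9$, inequality \eqref{eq:ratio} for $\eta=5/8$ rearranges to
\begin{equation}\label{eq:ball}
\|A(v)-\xi\|\leq\tfrac12\|\xi\|\qquad\text{for all } v\in U_xM.
\end{equation}
By a Veronese plane we mean, up to similarity, the standard embedding of $\mathbb{RP}^2$, $\mathbb{CP}^2$, $\mathbb{HP}^2$ or $\mathbb{OP}^2$ as the $3\times3$ Hermitian projections of trace one.

\begin{theorem}\label{thm:sphere}
Suppose that at each $x\in M$ some normal vector $\xi$ satisfies \eqref{eq:ball}. Then $M$ is diffeomorphic to the standard sphere $S^d$ or is a Veronese plane. Moreover, if $M$ is not diffeomorphic to $S^d$, then
$$\eta(M)\geq\frac58,$$
with equality if and only if $M$ is a Veronese plane.
\end{theorem}

No continuity of $\xi$ is assumed, and $\xi$ may vanish. In particular, the improvement in order that spherelets achieve on curves can hold throughout a closed manifold only if that manifold is diffeomorphic to a sphere. For surfaces, Theorems \ref{thm:positive} and \ref{thm:sphere} and the Gauss--Bonnet formula give a complete list. A closed surface has an embedding with $\eta<1$ if and only if it is $S^2$ or $\mathbb{RP}^2$, and the least values of $\eta$ are $0$ and $5/8$.

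\subsection{Fitted Spheres}

The least squares fit aims to approximate the manifold, and in general it does not select the best spheres for distance estimation.

\begin{theorem}\label{thm:fit}
Let $M$ be nondegenerate and let $h=\hf$.
\begin{enumerate}
\item[(1)] At every point, $\E Q_h\geq4\,\E\|A-m\|^2$. Hence $B_h$ vanishes identically only if $M$ is a round sphere.
\item[(2)] Let $d=2$, let $w$ be constant, and let $\chi$ be the Euler characteristic of $M$. Then
$$\frac{\bar B_h}{\bar B_E}\geq\begin{cases}1&\text{if }\chi=1,\\ 4/3&\text{if }\chi\leq0,\\ 4&\text{if }\chi\leq0\text{ and }D=3.\end{cases}$$
The first two bounds are attained.
\end{enumerate}
\end{theorem}

So under uniform sampling, in the setting of Proposition \ref{prop:fit}, the fitted estimator can beat Isomap on average over a closed surface only if the surface is a topological sphere.

\section{Examples}

\subsection{Convex Hypersurfaces}

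Suppose that $D=d+1$ and that the least and greatest principal curvatures satisfy $0<\kappa_1\leq\kappa_2$ at each point. For a sphere of curvature $\kappa_0$ and a direction of normal curvature $\kappa$, formula \eqref{eq:Q} gives $Q_h/\|A\|^2=8(\kappa_0/\kappa-3/4)^2-1/2$. Balancing the two extreme directions yields
$$\kappa_0=\frac{3\kappa_1\kappa_2}{2(\kappa_1+\kappa_2)},\qquad \eta(M)=\max_{x\in M}\left\{\frac92\left(\frac{\kappa_2-\kappa_1}{\kappa_2+\kappa_1}\right)^2-\frac12\right\}^+.$$
Thus $\eta(M)<1$ exactly when $\kappa_2/\kappa_1<2+\sqrt3$ everywhere. If $\kappa_2/\kappa_1<2$ everywhere, Corollary \ref{cor:fixed} applies. At an umbilic point, this sphere has $4/3$ times the radius of the osculating sphere.

\subsection{Tori and Products}\label{sec:torus}

The torus of revolution with radii $5$ and $1$, used by \citet{lidunson}, has positive mean curvature. Theorem \ref{thm:fit} therefore gives $\bar B_{\hf}\geq4\bar B_E$ under uniform sampling. At a saddle point some direction has $A(v)=0$, which forces $h=0$ in \eqref{eq:ratio}, so that also $\eta(M)=4$.

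Other embeddings do better. Embed the product $S^p\times S^q$ of unit spheres by $(x,y)\mapsto(\sqrt2\,x,\sqrt2\,y,x\otimes y)$, which induces three times the product metric. Along a unit speed geodesic, $\|x'\|^2+\|y'\|^2=1/3$ and
$$A=\left(-\sqrt2\,\|x'\|^2x,\ -\sqrt2\,\|y'\|^2y,\ -\tfrac13\,x\otimes y+2\,x'\otimes y'\right).$$
For the normal vector $m_0=-\frac13(x/\sqrt2,\,y/\sqrt2,\,x\otimes y)$ we get $\|A\|^2=1/3$ and $\langle A,m_0\rangle=\|m_0\|^2=2/9$. Hence $h=3m_0/4$ gives $Q_h=\|A\|^2$, although every point has planes of zero curvature. When $p=q=1$ we have $m=m_0$. The matrix $\E(AA^\top)$ then has trace $1/3$ and eigenvalue $2/9$ along $m$, so $\hf=m$ and $Q_{\hf}=\frac43\|A\|^2$.

\subsection{Projective Planes}\label{sec:veronese}

A Veronese plane can be scaled and translated so that $\|A\|=2$ and it is a minimal submanifold of the sphere $\|x\|^2=1/3$ \citep{sakamoto,petruninV}. Then $\langle A,x\rangle=-1$ and $m=-3x$, so $\langle A,m\rangle=\|m\|^2=3$. The choice $h=3m/4$ gives $Q_h=5/2=\frac58\|A\|^2$. The matrix $\E(AA^\top)$ has trace $4$ and eigenvalue $3$ along $m$, so $\hf=m$ and $Q_{\hf}=\|A\|^2$. On these four manifolds the fitted estimator and Isomap have exactly the same leading bias.

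\section{Discussion}

The restrictions found here come from using one sphere for all directions at a point. They do not apply to estimators that correct each edge separately, such as that of \citet{malik}. Our analysis concerns noiseless data, spheres through the base point, and neighborhoods large enough for (A1). It says nothing about the uncentered fit or about very small $k$. It also does not contradict the torus experiments of \citet{lidunson}, which use finite subsamples and a graph distance as the reference.

Two questions remain open for $d\geq3$. The first is which manifolds have an embedding with $\eta<1$. This includes finding the best constant in Theorem \ref{thm:sphere} in dimensions other than $4$, $8$ and $16$. The second is whether the fitted spheres can have strictly smaller bias than Isomap for all pairs on a manifold that is not a sphere. The exact tie on the Veronese planes suggests that they cannot.

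\section{Appendix}

\subsection{Limit of the centered $k$-osculating sphere}

\begin{proof}[Proof of Proposition \ref{prop:fit}]
Almost surely $\delta=O\{(\log n/n)^{1/d}\}$, which gives (A1). Let $\rho$ be the Euclidean distance from $x=x_i$ to its $(k+1)$th neighbor. Since $k/\log n\to\infty$, Chernoff's bound, a union bound and the Borel--Cantelli lemma show that $\rho$ and the distance to the $k$th neighbor are $\{1+o(1)\}\epsilon w(x)$, uniformly in $i$. This gives (A2).

Given $x$ and $\rho$, the $k$ nearest neighbors, taken in random order, are independent draws from $f$ restricted to the ball of radius $\rho$. Write
$$z_j=x_j-x=\rho u_j+\tfrac12\rho^2\{\II(u_j,u_j)+O(\rho)\},$$
where $u_j\in T_xM$ and the second term is normal. The law of $u_j$ tends to the uniform law on the unit ball. By Hoeffding's inequality and the same union bound, the empirical moments of the $u_j$ up to order four tend to those of this law, uniformly in $i$. In particular the odd moments tend to zero.

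The matrix $k^{-1}\sum_jz_jz_j^\top$ thus has tangential block $\rho^2\{I/(d+2)+o(1)\}$, mixed block $o(\rho^3)$ and normal block $O(\rho^4)$. By the Davis--Kahan theorem, the span $T'$ of its first $d$ eigenvectors satisfies $\|P_{T'}-P_{T_xM}\|=o(\rho)$. Therefore
$$z_j-P_{T'}z_j=\tfrac12\rho^2\{\II(u_j,u_j)+o(1)\}.$$
The second moment matrix of these vectors, divided by $\rho^4$, tends to a positive multiple of $\E(AA^\top)$. So the $(d+1)$th eigenvector is $\nu'=\nu+o(1)$, up to sign.

Write the center as $c=x+\rho\tau/2+r\nu'$ with $\tau\in T'$, and let $b(u)=\langle\II(u,u),\nu\rangle$. The fit is a linear regression with coefficients $(\tau,r)$, response $\|u_j\|^2+o(1)$ and covariates $(u_j,b(u_j))+o(1)$. Its limiting Gram matrix is invertible and block diagonal, because $u$ is odd and $b$ is even and nonzero. The response is even, so $\tau\to0$, and
$$r\to\frac{\E\langle A,\nu\rangle}{\E\langle A,\nu\rangle^2}=\frac{\langle m,\nu\rangle}{\Lambda}\neq0.$$
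The curvature vector $(c-x)/\|c-x\|^2$ is therefore $\hf+o(1)$. The tangent space of the sphere is the orthogonal complement of $c-x$ in $T'\oplus\RR\nu'$, and it is within $O(\rho\|\tau\|)=o(\rho)$ of $T'$. This gives (A3).
\end{proof}

\subsection{Local estimation error}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\gamma(s)=\exp_x(sv)$ and $A=A(v)$. Then $z=sv+s^2A/2+s^3\gamma'''(0)/6+O(s^4)$, and unit speed gives $\langle\gamma'''(0),v\rangle=-\|A\|^2$. So $\|z\|^2=s^2-\|A\|^2s^4/12+O(s^5)$, which proves the first expansion.

Next, $z-P_Tz=s^2A/2+O(s^3+\alpha s)$. Put $e=s^4+\alpha s^2+\alpha^2s$. By the Pythagorean theorem, and because $h\perp T$,
$$\|P_Tz\|=s-\tfrac16\|A\|^2s^3+O(e),\qquad\langle z,h\rangle=\tfrac12\langle A,h\rangle s^2+O(s^3+\alpha s).$$
Expanding \eqref{eq:dS} gives
$$d_S(x,y)=s-\left(\tfrac16\|A\|^2-\tfrac12\langle A,h\rangle+\tfrac13\|h\|^2\right)s^3+O(e),$$
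and the bracket is $Q_h(v)/24$.
\end{proof}

\subsection{Global estimation error}

Moving the vertices of a geodesic polygon to nearby data points changes its length only at second order, apart from the endpoints. For flat manifolds this is in \citet{ajp}.

\begin{lemma}\label{lem:snap}
Let $\gamma$ be a unit speed geodesic, and let $0=t_0<\dots<t_N=L$ have steps in $[b,s_0]$, where $b\geq4\delta$ and $s_0$ is a small constant depending on $M$. If $d_M(y_i,\gamma(t_i))\leq\delta$ for all $i$, then
$$\sum_id_M(y_i,y_{i+1})\leq L+2\delta+CL\delta^2/b^2.$$
\end{lemma}

\begin{proof}
Write $y_i=\exp_{\gamma(t_i)}\zeta_i$ with $\|\zeta_i\|\leq\delta$. The function $r\mapsto d_M(\exp r\zeta_i,\exp r\zeta_{i+1})$ is smooth on $[0,1]$. Its derivative at zero is $\langle\zeta_{i+1},\gamma'(t_{i+1})\rangle-\langle\zeta_i,\gamma'(t_i)\rangle$. Its second derivative is at most $C\delta^2/b$, since the Hessian of $d_M$ is $O(1/d_M)$ near the diagonal. The first order terms telescope, and $N\leq L/b$.
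\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Let $(d_G,q)$ stand for $(d_{EG},\|A\|^2/24)$ or $(d_{SG},Q_h/24)$, and let $L=d_M(x,y)$. The function $q$ is even and uniformly continuous on $UM$. By Theorem \ref{thm:local} and (A3), an edge with geodesic length $s$ and direction $v$ has weight
\begin{equation}\label{eq:edge}
s-q(v)s^3+o(\epsilon^2)s.
\end{equation}

First we construct a short path. Fix a minimizing geodesic $\gamma$ and $\tau>0$ with $2\tau<(1-\tau)\min w$. From $\gamma(t_i)$, step forward by $(1-\tau)\epsilon w(\gamma(t_i))$ if $q(\gamma'(t_i))>0$, and by $\tau\epsilon$ otherwise. When less than $2\epsilon\max w$ remains, divide the remainder into steps of length between $\tau\epsilon$ and $2\tau\epsilon$. Move every vertex to a nearest data point. Step lengths change by a factor $1+o(1)$ and directions by $o(1)$, so by (A2) we obtain a path in $G$. By Lemma \ref{lem:snap} and (A1), its geodesic lengths sum to at most $L+o(\epsilon^2)$. Summing \eqref{eq:edge} gives
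$$\liminf\frac{L-d_G(x,y)}{\epsilon^2}\geq(1-\tau)^2\int w^2q^+(\gamma')\,\mathrm dt-4\tau^2L\max|q|.$$
Now let $\tau\to0$ and maximize over $\gamma$.

For the other inequality, take a shortest path in $G$. Join its vertices by minimizing segments, and join its ends to $x$ and $y$. This gives a curve $c_\epsilon$ from $x$ to $y$ with length $L_\epsilon\geq L$. By \eqref{eq:edge} and (A2),
\begin{equation}\label{eq:lower}
d_G(x,y)\geq L_\epsilon-2\delta-\epsilon^2\int_{c_\epsilon}w^2q^+-o(\epsilon^2)L_\epsilon,
\end{equation}
where $q^+$ is evaluated on the unit tangent. With the first part, this shows that $L_\epsilon\to L$. Parametrize $c_\epsilon$ with constant speed on $[0,1]$. Every subsequence has a further subsequence that converges uniformly, and weakly in $H^1$, to a curve $c$ in $M$ from $x$ to $y$. Since
$$L\leq\|c'\|_{L^1}\leq\|c'\|_{L^2}\leq\lim\|c_\epsilon'\|_{L^2}=L,$$
the limit is a minimizing geodesic with constant speed, and $c_\epsilon'\to c'$ in $L^2$. The integral in \eqref{eq:lower} therefore converges to the integral along $c$, which is at most the maximum in the theorem.
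\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
For small $c$, Theorem \ref{thm:local} gives $c_1>0$ such that every edge has weight at least $s+c_1s^3-C(\alpha s^2+\alpha^2s)\geq(1-C'\alpha^2)s$. This proves the lower bound on $d_{SG}$. An edge with $s\leq3\sqrt\delta$ has weight at most $\{1+C(\delta+\alpha^2)\}s$. Points within distance $\sqrt\delta$ are joined by one such edge. For other pairs, apply Lemma \ref{lem:snap} to a minimizing geodesic with steps in $[\sqrt\delta,2\sqrt\delta]$.
\end{proof}

\subsection{Averaging over directions}

Let $\sigma\subset T_xM$ have orthonormal basis $e_1,\dots,e_p$, and write $\II_{ij}=\II(e_i,e_j)$. Let $\E_\sigma$ be the average over its unit vectors, $m_\sigma=\E_\sigma A$, and $\mathrm{Sc}_\sigma=\sum_{i\neq j}K(e_i,e_j)$. The fourth moments of the uniform law and the Gauss equation give
$$p(p+2)\,\E_\sigma\|A\|^2=p^2\|m_\sigma\|^2+2\sum_{i,j}\|\II_{ij}\|^2,\qquad\mathrm{Sc}_\sigma=p^2\|m_\sigma\|^2-\sum_{i,j}\|\II_{ij}\|^2.$$
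Together these give the identity of \citet{petruninT},
\begin{equation}\label{eq:gauss}
p(p+2)\,\E_\sigma\|A\|^2=3p^2\|m_\sigma\|^2-2\,\mathrm{Sc}_\sigma.
\end{equation}
Since $\E_\sigma Q_h=4\,\E_\sigma\|A\|^2-\frac92\|m_\sigma\|^2+8\|h-\frac34m_\sigma\|^2$, we obtain
\begin{equation}\label{eq:average}
\E_\sigma Q_h=\left(\frac52-\frac3p\right)\E_\sigma\|A\|^2-\frac3{p^2}\,\mathrm{Sc}_\sigma+8\left\|h-\tfrac34m_\sigma\right\|^2.
\end{equation}
When $w$ is constant, the invariance of the Liouville measure on $UM$ under the geodesic flow gives
\begin{equation}\label{eq:mean}
\frac{\bar B_h}{\bar B_E}=\frac{\int_M\E Q_h^+}{\int_M\E\|A\|^2}\geq\frac{\int_M\E Q_h}{\int_M\E\|A\|^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
For a two-plane $\sigma$, \eqref{eq:ratio} and \eqref{eq:average} give
\begin{equation}\label{eq:K}
K(\sigma)\geq\tfrac23(1-\eta)\,\E_\sigma\|A\|^2.
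\end{equation}
If $A(v)=0$ for some $v\in U_xM$, then \eqref{eq:ratio} forces $h=0$. It then reads $4\|A\|^2\leq\eta\|A\|^2$, so $\II=0$ at $x$. Otherwise the right side of \eqref{eq:K} is positive. The second part follows from \eqref{eq:mean} and \eqref{eq:average} with $p=d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
The matrix $\E(AA^\top)-mm^\top$ is positive semidefinite, so $\Lambda\geq\|m\|^2\geq\langle m,\nu\rangle^2$. Hence
\begin{align*}
\E Q_h&=4\,\E\|A\|^2-12\Lambda+\frac{8\Lambda^2}{\langle m,\nu\rangle^2}\\
&\geq4\left(\E\|A\|^2-\|m\|^2\right)+\frac{4(\Lambda-\|m\|^2)(2\Lambda-\|m\|^2)}{\|m\|^2}\geq4\,\E\|A-m\|^2.
\end{align*}
If $B_h$ vanishes identically, then $Q_h\leq0$, so $A=m$ on $UM$. A compact connected totally umbilic submanifold with $d\geq2$ is a round sphere.

For $d=2$, let $I=\int_M\E\|A\|^2$ and $W=\int_M\|m\|^2$. By \eqref{eq:gauss} and the Gauss--Bonnet formula, $I=\frac32W-\pi\chi$. By \eqref{eq:mean} and the first part, $\bar B_h/\bar B_E\geq4(1-W/I)$. If $\chi\leq0$, then $I\geq\frac32W$, which gives $4/3$. If $\chi=1$, then $M$ is a projective plane, and every immersed projective plane in $\RR^D$ has $W\geq6\pi$ \citep{liyau}. So $I\geq\frac43W$, which gives $1$.

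If $D=3$, then $\Lambda=\E\|A\|^2$ and $\E Q_h=8\Lambda^2/\|m\|^2-8\Lambda$. For $\chi\leq0$, the Cauchy--Schwarz inequality gives $\int_M\E Q_h\geq8I^2/W-8I\geq4I$. The examples attaining the first two bounds are in Sections \ref{sec:torus} and \ref{sec:veronese}.
\end{proof}

\subsection{Sphere theorem}

In this section we prove Theorem \ref{thm:sphere}. We use the following results.
\begin{enumerate}
\item[(a)] \emph{Strong minimum principle} \citep{bardi}. Let $\mathcal L$ be a second order linear elliptic operator with smooth coefficients and no zero order term, on a connected open set. Let $F$ be continuous, and suppose that $\mathcal L\psi\leq0$ at every point where a $C^2$ function $\psi$ locally touches $F$ from below. If $F$ attains its minimum, it is constant.
\item[(b)] \citet[Theorem 2]{bs08}, with the curvature condition written as in \citet{bs09}. Let $M$ be compact, simply connected and irreducible, with $d\geq4$. Suppose that for all orthonormal $e_1,\dots,e_4$ and all $\lambda,\mu\in[-1,1]$,
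\begin{equation}\label{eq:pic}
R_{1313}+\lambda^2R_{1414}+\mu^2R_{2323}+\lambda^2\mu^2R_{2424}-2\lambda\mu R_{1234}\geq0.
\end{equation}
Then $M$ is diffeomorphic to $S^d$, or its metric is K\"ahler, or it is isometric to a symmetric space.
\item[(c)] \citet[Chapter IX]{kn}. If a connected K\"ahler manifold with $d\geq4$ has holomorphic sectional curvature depending only on the point, then that curvature is constant. If the constant is positive and the manifold is complete and simply connected, it is $\mathbb{CP}^{d/2}$ with a multiple of its standard metric.
\item[(d)] \citet{little} and \citet{sakamoto}. A closed submanifold of $\RR^D$ whose geodesics are all circles of the same radius is a round sphere or, up to similarity, the Veronese embedding of a projective space.
\end{enumerate}

Assume \eqref{eq:ball} at every point. Since $M$ is compact, there is a point $x_0$ where $\II\neq0$. At $x_0$ we have $\xi\neq0$, and all sectional curvatures are positive by Theorem \ref{thm:positive}.

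\subsubsection{An inequality for pairs of directions}

For orthonormal $u,v\in T_xM$, set
$$\Theta(u,v)=\langle A(u),A(v)\rangle-2\|\II(u,v)\|^2=K(u,v)-\|\II(u,v)\|^2.$$

\begin{lemma}\label{lem:pair}
We have $\Theta(u,v)\geq0$. If $\Theta(u,v)=0$, then
\begin{gather*}
A(u)+A(v)=\tfrac32\xi,\qquad\|A(v)\|^2=\langle A(v),\xi\rangle=\tfrac34\|\xi\|^2,\\
\|\II(u,v)\|^2=\tfrac3{16}\|\xi\|^2,\qquad\langle\II(u,v),\xi\rangle=0.
\end{gather*}
\end{lemma}

\begin{proof}
Put $\bar A=\{A(u)+A(v)\}/2$, $b_1=\{A(u)-A(v)\}/2$ and $b_2=\II(u,v)$. The four vectors $\bar A\pm b_i$ are the values of $A$ at $u$, $v$ and $(u\pm v)/\sqrt2$. By \eqref{eq:ball} and the parallelogram identity, $\|b_i\|^2\leq\frac14\|\xi\|^2-\|\bar A-\xi\|^2$. Therefore
$$\Theta=\|\bar A\|^2-\|b_1\|^2-2\|b_2\|^2\geq\|\bar A\|^2+3\|\bar A-\xi\|^2-\tfrac34\|\xi\|^2=4\left\|\bar A-\tfrac34\xi\right\|^2.$$
If $\Theta=0$, then $\bar A=\frac34\xi$ and $\|b_i\|^2=\frac3{16}\|\xi\|^2$. In that case $\|\bar A\pm b_i-\xi\|^2=\frac14\|\xi\|^2\mp\frac12\langle b_i,\xi\rangle$, so \eqref{eq:ball} forces $b_i\perp\xi$. The stated identities follow.
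\end{proof}

\subsubsection{Manifolds that are not simply connected}

For $a\in\RR^D$, let $V_a(x)=P_{T_xM}a$, and let $\phi_t^a$ be the flow of this vector field. Fix an orthonormal basis $a_1,\dots,a_D$. The next formula is due to \citet{lawsonsimons} and, in Euclidean space, \citet{xin}. We include the proof because we need it for curves with corners.

\begin{lemma}\label{lem:ls}
Let $c$ be a piecewise smooth unit speed curve in $M$, and complete $c'$ to an orthonormal basis $c',e_2,\dots,e_d$. Then its length $L$ satisfies
$$\sum_{l=1}^D\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}L(\phi_t^{a_l}\circ c)=-\int\sum_{j=2}^d\Theta(c',e_j)\,\mathrm ds\leq0.$$
\end{lemma}

\begin{proof}
We have $\nabla V_a=S$, where $\langle SX,Y\rangle=\langle\II(X,Y),a\rangle$. For a unit vector $v$, the field $Y(t)=\mathrm d\phi_t^a(v)$ satisfies $Y'=SY$ along the flow line. Hence, at $t=0$,
$$\|Y\|''=2\|Sv\|^2-\langle Sv,v\rangle^2+\langle(\nabla_{V_a}\II)(v,v),a\rangle-\langle A(v),\II(V_a,V_a)\rangle.$$
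This is a quadratic form in $a$. Compute its trace in a basis made of $e_1=v,e_2,\dots,e_d$ and normal vectors. The third term vanishes on each basis vector, and the trace is
$$2\sum_{j=1}^d\|\II(v,e_j)\|^2-\|A(v)\|^2-\sum_{j=1}^d\langle A(v),A(e_j)\rangle=-\sum_{j=2}^d\Theta(v,e_j).$$
Integrate along $c$ and apply Lemma \ref{lem:pair}.
\end{proof}

\citet{elworthy} used these vector fields to prove vanishing theorems when inequalities of this type are strict only somewhere. Here equality may occur at every point, and we need to follow two points at once.

\begin{lemma}\label{lem:loops}
If $M$ is not simply connected, then $d=2$ and $M$ is isometric to a real projective plane of constant curvature.
\end{lemma}

\begin{proof}
Let $\ell>0$ be the least length of a noncontractible closed curve. A noncontractible closed curve of length $\ell$ is a smooth closed geodesic, which we call a systole. For $j=1,2$ and $\mathbf x\in M^j$, let $F_j(\mathbf x)$ be the least length of a noncontractible closed curve through the components of $\mathbf x$. This function is Lipschitz and has minimum $\ell$. Each of its values is attained by a broken geodesic, as one sees in the universal cover.

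Let the flows act on each component of $\mathbf x$, and define
$$\mathcal L_j\psi(\mathbf x)=\sum_{l=1}^D\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\psi(\phi_t^{a_l}\mathbf x).$$
Suppose that $\psi$ touches $F_j$ from below at $\mathbf x$, and let $c$ attain $F_j(\mathbf x)$. For small $t$,
$$\psi(\phi_t^a\mathbf x)\leq F_j(\phi_t^a\mathbf x)\leq L(\phi_t^a\circ c),$$
with equality at $t=0$. Lemma \ref{lem:ls} gives $\mathcal L_j\psi(\mathbf x)\leq0$.

The operator $\mathcal L_1$ is elliptic because the $V_a$ span every tangent space. By (a), $F_1=\ell$ everywhere, so every point lies on a systole. For a systole $\gamma$, each term on the left side of Lemma \ref{lem:ls} is nonnegative. All of them therefore vanish, and
\begin{equation}\label{eq:systole}
\Theta(\gamma',u)=0\qquad\text{for every unit tangent vector } u\perp\gamma'.
\end{equation}

Suppose that $d\geq3$. Let $\gamma$ be a systole with $\gamma(0)=x_0$ and $\gamma'(0)=v$. By \eqref{eq:systole} and Lemma \ref{lem:pair}, the map $\II(v,\cdot)$ is injective on $v^\perp$ with image orthogonal to $\xi$, while $\langle\II(v,v),\xi\rangle\neq0$. It is thus injective on $T_{x_0}M$. Parallel transport along $\gamma$ sends a unit vector $u$ to $u+t\,\II(v,u)+O(t^2)$. So $y=\gamma(t)$ satisfies $T_{x_0}M\cap T_yM=\{0\}$ for small $t>0$. Equivalently, $a\mapsto(V_a(x_0),V_a(y))$ is surjective, which means that $\mathcal L_2$ is elliptic near $(x_0,y)$.

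Since $F_2(x_0,y)=\ell$, (a) shows that $F_2=\ell$ near $(x_0,y)$. Move $y$ slightly off the image of $\gamma$. We obtain a second systole through $x_0$, with a direction $\tilde v\neq\pm v$. Write $\tilde v=\cos\theta\,v+\sin\theta\,u'$, where $u'\perp v$ is a unit vector and $\sin\theta\neq0$. Choose a unit vector $u$ orthogonal to $v$ and $u'$. By Lemma \ref{lem:pair}, $A$ is constant on the unit vectors of $v^\perp$, so $\II(u',u)=0$. Hence
$$\II(\tilde v,u)=\cos\theta\,\II(v,u).$$
But \eqref{eq:systole} holds for both systoles, so $\II(\tilde v,u)$ and $\II(v,u)$ both have squared norm $\frac3{16}\|\xi\|^2>0$. This is a contradiction.

Thus $d=2$. Along a systole $\gamma$, let $e(t)\in T_{\gamma(t)}M$ be a parallel unit vector orthogonal to $\gamma'$, so that $e(\ell)=\pm e(0)$. The index form of $\gamma$ is nonnegative on periodic normal fields. It vanishes on $\langle a_l,e\rangle e$, the normal part of $V_{a_l}$, which is therefore a Jacobi field. As this holds for all $l$, we have $e''=-Ke$ in $\RR^D$. Since $\|e\|=1$,
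$$\|e'\|^2=-\langle e,e''\rangle=K,\qquad(\|e'\|^2)'=-2K\langle e,e'\rangle=0.$$
So $K$ is constant along $\gamma$ and $\langle e(t),e(0)\rangle=\cos(\sqrt K\,t)$. It follows that $\sqrt K\,\ell\in\pi\mathbb Z$. Every point lies on a systole, so the continuous function $K$ takes values in a discrete set and is constant. It is positive at $x_0$, and the lemma follows.
\end{proof}

\subsubsection{Simply connected manifolds}

\begin{lemma}\label{lem:simply}
If $M$ is simply connected and not diffeomorphic to $S^d$, then after scaling it is isometric to $\mathbb{CP}^N$ or $\mathbb{HP}^N$ with $N\geq2$, or to $\mathbb{OP}^2$.
\end{lemma}

\begin{proof}
Closed simply connected manifolds of dimension two or three are diffeomorphic to spheres, so $d\geq4$. The metric is irreducible, since a Riemannian product has planes of zero curvature at every point, and $x_0$ has none. Write $\Theta_{ij}=\Theta(e_i,e_j)$. By the Gauss equation, the left side of \eqref{eq:pic} equals
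\begin{multline}\label{eq:squares}
\Theta_{13}+\lambda^2\Theta_{14}+\mu^2\Theta_{23}+\lambda^2\mu^2\Theta_{24}\\
+\|\II_{13}-\lambda\mu\,\II_{24}\|^2+\|\lambda\,\II_{14}+\mu\,\II_{23}\|^2,
\end{multline}
which is nonnegative by Lemma \ref{lem:pair}. By (b), $M$ is symmetric or K\"ahler. A symmetric space with a point of positive sectional curvature has rank one, and the lemma holds in that case.

Suppose that $M$ is K\"ahler, with complex structure $J$. Given a unit vector $u$, choose a unit vector $v$ orthogonal to $u$ and $Ju$. For the frame $(u,Ju,v,Jv)$ and $\lambda=\mu=1$, the left side of \eqref{eq:pic} is zero. Indeed, $R$ is $J$-invariant and $R(u,Ju,v,Jv)=K(u,v)+K(u,Jv)$. By \eqref{eq:squares}, $\Theta(u,v)=\Theta(Ju,v)=0$. Lemma \ref{lem:pair} gives
$$A(Ju)=\tfrac32\xi-A(v)=A(u),\qquad\|A(u)\|^2=\tfrac34\|\xi\|^2.$$
Since $u$ was arbitrary, polarization gives $\II(JX,JY)=\II(X,Y)$, and hence $\II(u,Ju)=0$. Therefore $K(u,Ju)=\frac34\|\xi\|^2$. This depends only on the point and is positive at $x_0$, so (c) applies.
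\end{proof}

\subsubsection{Identifying the embedding}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Suppose that $M$ satisfies \eqref{eq:ball} and is not diffeomorphic to $S^d$. By Lemmas \ref{lem:loops} and \ref{lem:simply}, after scaling it is isometric to a projective space $\mathbb{KP}^N$ with $N\geq2$ and its standard metric. We normalize so that the least sectional curvature is $1$. All geodesics are then closed with length $\pi$, and the scalar curvature is $d(d+3d/N-4)$.

For $\eta=5/8$, inequality \eqref{eq:K} gives $\E_\sigma\|A\|^2\leq4$ on every two-plane with $K(\sigma)=1$. Average this over the images of one such plane under the isometries fixing $x$. They act transitively on $U_xM$, so $\E\|A\|^2\leq4$ at every point.

On the other hand, by Fenchel's theorem a closed curve has total curvature at least $2\pi$, with equality only for plane convex curves. With the Cauchy--Schwarz inequality, this shows that the mean of $\|A\|^2$ along each closed geodesic is at least $4$, with equality only for a circle of radius $1/2$. The Liouville measure is invariant, so these means average to at most $4$. By continuity equality holds for every geodesic. By (d), $M$ is the Veronese embedding of $\mathbb{KP}^N$, and $\|A\|^2=4$.

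For this embedding, \eqref{eq:average} with $p=d$ gives, for every $h$,
\begin{equation}\label{eq:last}
\E Q_h\geq10-\frac{12}d-\frac3d\left(d+\frac{3d}N-4\right)=7-\frac9N.
\end{equation}
Our hypothesis gives $Q_h\leq5/2$ for $h=9\xi/16$, so $N=2$. This proves the first statement.

If $\eta(M)\leq5/8$, then \eqref{eq:ball} holds at every point, so $M$ is diffeomorphic to $S^d$ or is a Veronese plane. For a Veronese plane, \eqref{eq:last} gives $\eta(M)\geq5/8$, and Section \ref{sec:veronese} gives the reverse inequality.
\end{proof}

\end{document}
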